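# The Capacity of Massive Generalized Spatial Modulation with Few RF Chains and an Unknown Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized spatial modulation (GSM) transmitter drives at most $k$ of its $n$ antennas in each time slot. We determine the capacity of such a link, up to $o(1)$ nats per radio-frequency (RF) chain, when neither terminal knows the channel. The fading is i.i.d. Rayleigh with coherence time $T$ proportional to $n$, and the signal-to-noise ratio (SNR) $P$ is arbitrary and fixed. We assume that $k=o(n)$ outgrows every power of $\log n$, and that there are $m=O(n)$ receive antennas, with $m/k$ outgrowing every power of $\log(n/k)$. The capacity is then
$$k\log\frac{e\,mPT\,u(1-u)}{k^2}+o(k),$$
where $u$ is the minimum of $1/2$ and the smaller root of $u=P(1-u)(1-uT/n)$. Thus an unknown channel costs only an explicit SNR offset, whereas training all antennas with orthogonal pilots costs a fixed fraction of the rate. The formula is attained without pilots. For $P>1$, the best number of antennas for Gaussian GSM signaling is asymptotically $\min\{n,\,PT/(2P-2)\}$. The converse covers every input distribution, including those with superimposed pilots.

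**Index Terms.** Spatial modulation, noncoherent capacity, channel estimation, power allocation, sparse random matrices, massive MIMO.

## I. Introduction

Spatial modulation [1] lets a large array run on a few RF chains by encoding information in the choice of active antennas. In generalized space-shift keying (GSSK) [2], this choice is the whole message. In GSM [3], the active antennas also carry symbols. Each additional antenna enlarges the constellation, but it also adds a channel vector that the receiver does not know. This paper determines the net value of those antennas. Earlier work bears on the question in three ways.

The first approach fixes a training-based frame, following Hassibi and Hochwald [4]. Alrashdi, Alrashdi, Alghadhban and Eleiwa [5] characterized Box-LASSO detection of GSSK with an estimated channel. They optimized the pilot energy, found $n$ to be the best among pilot lengths of at least $n$, and proposed complex-valued GSM and its power allocation for further study. Shamasundar and Nosratinia [6] optimized the antenna alphabet of index modulation subject to training. Such analyses leave open how much is lost through the frame itself.

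The second approach studies noncoherent capacity. Marzetta and Hochwald [7] described the structure of optimal inputs, and the high-SNR behavior was found in [8], [9]. These results allow all antennas to be active together. Sparse noncoherent constellations have been designed [10], but without a matching capacity theorem.

The third approach evaluates particular inputs at finite SNR. Dense Gaussian inputs are treated in [11], and a successive decoder is analyzed by the replica method in [12]. For sparse inputs, the task becomes matrix factorization with rank proportional to the dimension, which has mainly been studied by nonrigorous methods [13], [14].

### A. Contributions

In the regime of Section II-B, we obtain the following results.

- We find the noncoherent capacity up to $o(k)$ at every fixed SNR. This is the relevant precision, since the SNR and the ratio $T/n$ first enter at order $k$.
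- We find the rate of Gaussian GSM on any positive fraction of the array, and the best such fraction.
- We show that the optimal shares of time and energy for dedicated pilots are both zero.

To our knowledge, no finite-SNR characterization of this precision was previously available for noncoherent spatial modulation.

The proofs build on several known ideas. Decoded data serve as training, as in [12]. The converse counts inputs by their Fisher-information volume, as Clarke and Barron [15] do in fixed dimension, and uses sequential plug-in prediction [16]. Augeri [17] showed that, at the exponential scale of the number of edges, the spectrum of a sparse Wigner matrix with bounded entries can deviate only toward solutions of quadratic vector equations. We prove a statement in the same spirit that allows large entries, because a transmitter may concentrate power on a few RF chains.

### B. Organization

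Section II gives the model and Section III the capacity. Section IV treats antenna number, power allocation and training. Section V concludes. All main proofs are in the Appendix.

### C. Notations

Logarithms are natural. We write $\mathrm{Ent}$ for discrete entropy, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The conjugate transpose of $M$ is $M^*$. For an index set $S$, $M_S$ consists of the columns in $S$, and $M_{SS}$ is the principal submatrix.

## II. Problem Setup

### A. System Model

In one coherence block, the receiver observes
$$Y=HX+Z\in\mathbb C^{m\times T}.$$
The matrices $H\in\mathbb C^{m\times n}$ and $Z$ have i.i.d. $\mathcal{CN}(0,1)$ entries. They are independent of each other and of $X$, are redrawn in each block, and are unknown to both terminals.

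An input $X\in\mathbb C^{n\times T}$ is *admissible* if each column has at most $k$ nonzero entries and $\mathbb E\|X\|_F^2\le PT$. Thus $P$ is the SNR per receive antenna. The columns may be arbitrarily dependent and may contain pilots.

*Gaussian GSM on $r$ antennas* is the input with independent columns, each supported on a uniformly random $k$-subset of $\{1,\dots,r\}$ and carrying independent $\mathcal{CN}(0,P/k)$ symbols.

### B. Technical Assumptions

All limits are taken as $n\to\infty$. Put $\Lambda=\log(n/k)$.

**Assumption 1.** The SNR $P>0$ is fixed, $T/n\to\tau\in(0,\infty)$, $k/n\to0$ and $m=O(n)$.

**Assumption 2.** For every fixed $c$, we have $k/(\log n)^c\to\infty$ and $m/(k\Lambda^c)\to\infty$.

The conditions on $m$ hold whenever $m/n\to\eta\in(0,\infty)$, and they also allow heavily overloaded systems. The coherence time may be shorter than the number of antennas.

### C. Figures of Merit

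With coding across blocks, an input achieves $R=I(X;Y)/T$ nats per slot. The capacity $C$ is the supremum of $R$ over admissible inputs. The coherent capacity $C_{\rm coh}$ is defined in the same way from $I(X;Y\mid H)$.

## III. Main Results

### A. Performance Characterization

For $\rho>0$, let $u_\rho$ be the unique solution in $(0,\min\{1,1/\rho\})$ of
$$u=P(1-u)(1-\rho u).\tag{1}$$
It is continuous and strictly decreasing in $\rho$. Define
$$u_\star=\min\{u_\tau,1/2\},\qquad \psi=u_\star(1-u_\star).$$

**Theorem 1.** Under Assumptions 1 and 2,
$$C=k\log\frac{e\,mPT\,\psi}{k^2}+o(k).\tag{2}$$

*Proof.* See Appendix E. ∎

The next theorem identifies inputs that attain (2).

**Theorem 2.** Under Assumptions 1 and 2, let $r\le n$ satisfy $T/r\to\rho\in[\tau,\infty)$. Gaussian GSM on $r$ antennas has rate
$$R=k\log\frac{e\,mPT\,u_\rho(1-u_\rho)}{k^2}+o(k).\tag{3}$$

*Proof.* Appendices B and C give the lower and upper bounds. ∎

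**Proposition 1.** Under the same assumptions, $C_{\rm coh}=k\log(e\,mPn/k^2)+o(k)$.

*Proof.* See the end of Appendix B. ∎

**Remark 1 (Price of an unknown channel).** The lack of channel knowledge multiplies the SNR by $\tau\psi<1$. If $u_\tau\le1/2$, then
$$P\tau\psi=\frac{P(1-g)}{1+Pg},\qquad g=1-\tau u_\tau .$$
This has the form of the effective SNR in [4], [5]. By Lemma 1 below, $g$ is the channel estimation error that would result if the entire transmitted block were known. Every slot therefore serves fully as data and fully as training.

**Remark 2 (High SNR).** For $\tau\ge2$, the factor $\tau\psi$ tends to $1-1/\tau$ as $P\to\infty$. With orthogonal training, this factor multiplies the rate. In (2), it appears inside the logarithm.

**Remark 3 (Proportional growth).** Suppose that $m/n\to\eta>0$ and $k/n\to\kappa>0$, as in [5]. Theorem 1 and a diagonal argument give
$$\lim_{\kappa\to0}\ \limsup_{n\to\infty}\left|\frac Ck-\log\frac{e\eta P\tau\psi}{\kappa^2}\right|=0 .$$

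### B. Numerical Illustrations

The table evaluates the limiting SNR offset $-10\log_{10}(\tau\psi)$ from (1).

| SNR | $\tau=1$ | $\tau=2.5$ | $\tau=5$ |
|---|---|---|---|
| 0 dB | 6.27 dB | 3.18 dB | 1.69 dB |
| 10 dB | 6.02 dB | 2.32 dB | 1.05 dB |

At $\tau=1$, orthogonal training of all antennas would occupy the whole block.

## IV. Optimum GSM Transmission

### A. Number of Antennas

**Corollary 1.** Under Assumptions 1 and 2, the input of Theorem 2 has rate $C-o(k)$ if and only if $\rho=\max\{\tau,\,2(1-1/P)\}$.

*Proof.* The function $u(1-u)$ has its unique maximum at $1/2$. By (1), $u_\rho=1/2$ exactly when $\rho=2(1-1/P)$. Now compare (2) and (3). ∎

For $P\le1$, all antennas should be used. For $P>1$, antennas beyond the first $PT/(2P-2)$ add only $o(k)$ to the capacity, which saturates at
$$k\log\frac{e\,mPT}{4k^2}+o(k).$$
As $P$ grows, this antenna number decreases to $T/2$, the value found in [8] at high SNR without an RF constraint.

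### B. Power Allocation and Training Duration

**Corollary 2.** Under Assumptions 1 and 2, consider admissible inputs whose first $T_t$ columns are deterministic pilots. Suppose that the other columns have expected energy at most $\nu PT$, with $\nu\in(0,1]$ fixed. Then
$$\limsup\frac{R-C}{k}\le\log\big(\nu(2-\nu)\big).$$
If $T_t/T\to\theta$, then also $\limsup R/C\le1-\theta$.

*Proof.* See Appendix E. ∎

Hence approaching capacity requires $\nu=1$ and $T_t=o(T)$, even with joint processing of pilots and data. By Corollary 1, $T_t=0$ suffices.

## V. Conclusion and Future Work

Under Assumptions 1 and 2, we determined the noncoherent capacity of GSM up to a vanishing number of nats per RF chain. It equals the coherent capacity at an explicitly reduced SNR, and it is attained by pilot-free Gaussian GSM on a suitable part of the array.

The results are asymptotic and use coding across blocks. They provide neither a convergence rate nor a low-complexity code. The exact capacity at a fixed positive ratio $k/n$ and the case of correlated fading are also left open.

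## Appendix

Throughout, $d=kT$ and $\kappa=k/n$.

### A. Technical Tools

*Resolvents.* For an $n\times T$ matrix $X$ with columns $x_t$, define
$$g_i=[(I+XX^*)^{-1}]_{ii},\qquad \sigma_t=[(I+X^*X)^{-1}]_{tt},$$
$$u(X)=\frac1T\sum_t(1-\sigma_t)=\frac1T\sum_i(1-g_i).$$
Let $X_{-t}$ be $X$ with column $t$ set to zero. Then
$$\sigma_t=\frac1{1+q_t},\qquad q_t=x_t^*(I+X_{-t}X_{-t}^*)^{-1}x_t.\tag{4}$$
Setting one row or column to zero lowers $Tu(X)$ by an amount in $[0,1]$.

*Random supports.* Let $S$ be a uniform $k$-subset of $\{1,\dots,r\}$, and let $p=k/r$. For a fixed matrix $M$ and numbers $c_j\ge0$,
$$\mathbb E\|M_{SS}\|_F^2\le p\sum_i|M_{ii}|^2+p^2\|M\|_F^2,\qquad 
\mathbb E\Big(\sum_{j\in S}c_j\Big)^2\le p\sum_jc_j^2+p^2\Big(\sum_jc_j\Big)^2.\tag{5}$$

*Gaussian matrices* [18, Theorem 3.1]. Let an $n\times T$ matrix $W$ have independent centered Gaussian entries with variances at most $v$. If the variances in every row and column sum to at most $V$, then
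$$\mathbb E\|W\|\le c\big(\sqrt V+\sqrt{v\log n}\big)\tag{6}$$
for an absolute constant $c$. The complex case follows by separating real and imaginary parts.

*The coherent bound.* Let $\mathcal E$ be the support of an admissible input, padded by a fixed rule to exactly $k$ positions per column. Given $\mathcal E$, let $Q_t$ be the $k\times k$ second-moment matrix of column $t$. The Gaussian entropy bound and Jensen's inequality bound the contribution of that column by $\log\det(I+mQ_t)$. Consequently,
$$I(X;Y)\le I(X;Y\mid H)\le \mathrm{Ent}(\mathcal E)+d\log\Big(1+\frac{mP}k\Big),\qquad \mathrm{Ent}(\mathcal E)\le d\log\frac{en}k.\tag{7}$$

### B. Achievability

We first record a form of the Marchenko–Pastur law [19].

**Lemma 1.** Let $U$ consist of $T'$ Gaussian GSM columns in $\mathbb C^r$ with power tending to $P$, where $T'/r\to\rho'\in(0,\infty)$. Put $K=(I+UU^*)^{-1}$. Then
$$\operatorname{Var}K_{ii}=O(1/k),\qquad \mathbb EK_{ii}\to g:=1-\rho'u_{\rho'},\qquad \frac1{1+Pg}=1-u_{\rho'}.$$

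*Proof.* Removing a column $x$ changes $K_{ii}$ by at most $|(K'x)_i|^2$, where the new resolvent $K'$ is independent of $x$. By (5), $\mathbb E|(K'x)_i|^4=O(p/k^2)$. The Efron–Stein inequality gives the variance bound.

Given $K'$, the form $x^*K'x$ has mean $(P+o(1))\operatorname{tr}K'/r$ and variance $O(1/k)$. Also, $r-\operatorname{tr}K=\sum_tq_t/(1+q_t)$ by (4). Every limit point $g$ of $\mathbb EK_{ii}$ therefore satisfies $1-g=\rho'Pg/(1+Pg)$. This equation has one solution in $[0,1]$, and the substitution $u=Pg/(1+Pg)$ turns it into (1). ∎

Let $X$ be the input of Theorem 2, viewed as an $r\times T$ matrix, and put $\varepsilon=\Lambda^{-2}$. By the assumptions, $1/k$, $p$ and $k/m$ are smaller than every fixed power of $\varepsilon$.

Write $X=X^c+X^f$. These coarse and fine layers share their support and have independent Gaussian symbols of variances $(1-\varepsilon)P/k$ and $\varepsilon P/k$. Then
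$$I(X;Y)=I(X^c;Y)+I(X^f;Y\mid X^c).$$

**1) The coarse layer.** Let $U$, $V$ and $Y'$ be the first $t_0=\lceil\varepsilon T\rceil$ columns of $X^c$, $X$ and $Y$. Denote the rows of $U,V$ by $U_i,V_i$, and put $\alpha=\mathbb E\|U_i\|^2$, which is of order $\varepsilon$.

For a later column $x$, with support $S$ and output $y$, form
$$\tilde x=\frac{UY'^*y}{m\alpha}=x+\zeta x+\xi,\qquad \zeta=\frac{UV^*}{\alpha}-I.$$
Here $\mathbb E[\xi\mid X]=0$.

Given the supports and row $i$ of both layers, the variables $U_iV_j^*$ with $j\ne i$ are independent centered Gaussians. Their variances are at most $P\|U_i\|^2/k$ and sum to at most $P\|U_i\|^2$. Also, $U_iV_i^*-\alpha$ is a sum of independent centered terms and has fourth moment $O(k^{-2})$. Since $\|U_i\|^2$ has bounded moments,
$$\sum_j\mathbb E|\zeta_{ij}|^4=O(\alpha^{-4}/k),\qquad \mathbb E\Big(\sum_j|\zeta_{ij}|^2\Big)^2=O(\alpha^{-4}).$$
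Given $\zeta$ and $S$, the vector $\zeta x$ is Gaussian. Thus (5) yields
$$k\,\mathbb E\|\zeta x\|_4^4=O\big(\alpha^{-4}(1/k+p)\big).\tag{8}$$

Given $X$, the error $\xi_i$ is a centered average of $m$ independent products of two jointly Gaussian variables. Its variance is $s_i^2/m$, where
$$s_i^2=\alpha^{-2}\big(\|VU_i^*\|^2+\|U_i\|^2\big)\big(1+\|x\|^2\big).$$
The preceding description gives $\mathbb Es_i^2=O(\alpha^{-2})$. Binomial and chi-square tail bounds give $s_i^2=O(\alpha^{-2})$ outside an event of probability $O(e^{-ck})$. Bernstein's inequality then gives
$$\mathbb P\big(|\xi_i|^2>\varepsilon/k\big)\le O(e^{-ck})+4e^{-cm\varepsilon\alpha^2/k}=O(p^2).\tag{9}$$

Let $\hat S=\{i:|\tilde x_i|^2>4\varepsilon/k\}$. An error at $i$ requires one of three events:

- $|(\zeta x)_i|^2>\varepsilon/k$;
- $|\xi_i|^2>\varepsilon/k$;
- $i\in S$ and $|x_i|^2\le16\varepsilon/k$.

By (8), (9) and the Gaussian law of the symbols, the expected number of errors is $O(k\varepsilon)$. Concavity of the binary entropy gives
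$$\mathrm{Ent}(S\mid\tilde x)=O\Big(k\varepsilon\log\frac1{p\varepsilon}\Big)=o(k).$$

Moreover, (8), the Cauchy–Schwarz inequality and the variance of $\xi_i$ give $\mathbb E\|(\tilde x-x)_S\|^2=o(\varepsilon)$. Hence $\mathbb E\|(\tilde x-x^c)_S\|^2\le(1+o(1))\varepsilon P$. By the Gaussian entropy bound,
$$I(x^c;\tilde x)\ge\log\binom rk+k\log\frac1\varepsilon-o(k).$$
The columns are independent, so the chain rule lets us sum this bound over $t>t_0$. Omitting the first $t_0$ columns costs $O(\varepsilon d\Lambda)=o(d)$. Therefore
$$I(X^c;Y)\ge d\log\frac{er}{k\varepsilon}-o(d).\tag{10}$$

**2) The fine layer.** Fix $N\ge2$ and divide the slots into $N$ nearly equal groups. For one group, let $U$, $V$ and $Y'$ now denote the columns of $X^c$, $X^f$ and $Y$ outside that group. Define
$$K=(I+UU^*)^{-1},\qquad \hat H=Y'U^*K,\qquad B=VU^*K.$$
Lemma 1 applies with $\rho'=(1-1/N)\rho$. Put $\ell=1-\mathbb EK_{ii}$, which tends to $1-g>0$.

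We have $\hat H=\hat H_0+HB$, where $\hat H_0$ is the conditional mean of $H$ given $U$ and $Y'-HV$. Given $X$, the matrices $\hat H_0$ and $H-\hat H_0$ are independent, with row covariances $I-K$ and $K$. Hence the rows of $\hat H$ and $H-\hat H$ are jointly Gaussian, with covariances $\Gamma,\Gamma'$ and cross-covariance $D$ given by
$$\Gamma=I-K+(I-K)B+B^*(I-K)+B^*B,$$
$$\Gamma'=K-KB-B^*K+B^*B,\qquad D=B^*K-(I-K)B-B^*B.$$

Now $\|U^*K\|\le1$, $\mathbb E\|V\|_F^2=O(\varepsilon n)$ and $\mathbb E\|V^*V\|_F^2=O(\varepsilon^2n)$. Thus each of $\Gamma-(I-K)$, $\Gamma'-K$ and $D$ has expected squared Frobenius norm $O(\varepsilon n)$.

Let $x$ be a column in the group, with support $S$ and output $y$. It is independent of these matrices. Lemma 1 and (5) give
$$\mathbb E\big[\|\Gamma_{SS}-\ell I\|_F^2+\|\Gamma'_{SS}-(1-\ell)I\|_F^2+\|D_{SS}\|_F^2\big]=O(k\varepsilon).\tag{11}$$

Let $\hat D$ be the diagonal part of $D$, rounded to a grid of step $1/n$. Reveal $\hat D$ for all $N$ groups. This lowers $h(X^f\mid Y,X^c)$ by at most the entropy of what is revealed, which is $O(Nn\log n)=o(d)$.

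The receiver now knows
$$G=\frac1m\hat H_S^*\hat H_S+\hat D_{SS},\qquad b=\frac1m\hat H_S^*y .$$
Separating conditional variance and conditional mean given $X$, we obtain
$$\mathbb E\|b-Gx_S\|^2=\frac1m\mathbb E\big[(\operatorname{tr}\Gamma_{SS})(1+x^*\Gamma'x)\big]+\mathbb E\|((D-\hat D)x)_S\|^2.$$
By (5), the last term is $O(\varepsilon k/n+n^{-2})$, which is $o(k/m)$ because $m=O(n)$. Averaging the first term over the symbols of $x$ and using (11) gives
$$\mathbb E\|b-Gx_S\|^2=\frac km\big(\ell(1+Pg)+o(1)\big).\tag{12}$$

The sampling fluctuation of $G$ has conditional squared Frobenius norm $(\operatorname{tr}\Gamma_{SS})^2/m$ on average. Hence (11) also gives $\mathbb E\|G-\ell I\|_F^2=O(k\varepsilon)$.

Obtain $G'$ from $G$ by raising all singular values below $k/m$ to $k/m$. For every $s\ge0$ and a constant $c$,
$$\log\max\{s,k/m\}\ge\log\ell-c|s-\ell|-c\Lambda(s-\ell)^2.$$
The singular values of $G$ satisfy $\sum_j(s_j-\ell)^2\le\|G-\ell I\|_F^2$. Since $\varepsilon\Lambda\to0$, it follows that
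$$\mathbb E\log|\det G'|\ge k\log\ell-o(k).$$

Because $\|G'-G\|\le k/m$, the vector $G'x_S^f-(b-Gx_S^c)$ also has second moment (12). The Gaussian entropy bound and a linear change of variables yield
$$h(x_S^f\mid Y,X^c,\hat D)\le k\log\frac{\pi e(1+Pg)}{m\ell}+o(k).$$
Summing over all columns gives
$$I(X^f;Y\mid X^c)\ge d\log\frac{\varepsilon Pm\ell}{k(1+Pg)}-o(d).\tag{13}$$

By Lemma 1,
$$\frac{r\ell}{T(1+Pg)}\to(1-1/N)\,u_{\rho'}(1-u_{\rho'}).$$
Adding (10) and (13), and then letting $N\to\infty$, proves the lower bound in Theorem 2.

**3) Proof of Proposition 1.** The upper bound is (7). For the lower bound, use Gaussian GSM on $n$ antennas and threshold $H^*y/m$. The argument of Step 1, with $\zeta=0$, gives $\mathrm{Ent}(S\mid y,H)=o(k)$. Given $S$, the symbols convey
$$\mathbb E\log\det\Big(I+\frac PkH_S^*H_S\Big)\ge k\log\frac{P(m-k)}k$$
nats. Adding $\log\binom nk-o(k)$ completes the proof. ∎

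### C. A Spectral Upper Bound for Arbitrary Inputs

Fix an integer $A\ge2$. The constants in $O(1/A)$ and $O(\log A/A)$ do not depend on $A$. All $o(\cdot)$ terms are taken at fixed $A$.

**Lemma 2.** For every admissible input, there is a random matrix $X_0=X+W$ with support $\mathcal E$ and $\|W\|=o(1)$ uniformly, such that
$$\frac{I(X;Y)}d\le\frac{h(X_0\mid\mathcal E)}d+\log\frac{mT\big(\bar u(1-\bar u)+O(1/A)\big)}{\pi k}+o(1).\tag{14}$$
Here $\bar u=\mathbb Eu(X_0)$, and the differential entropy refers to the $d$ entries in $\mathcal E$.

*Proof.* **1) A noisy description of the input.** Let $k_i$ be the number of positions of $\mathcal E$ in row $i$, and put
$$\beta_i=\max\{1,k_i/\sqrt{km}\}.$$
Given $\mathcal E$, independently of everything else, draw Gaussian entries of variance $A^2/(m\beta_i)$ at the positions $(i,t)\in\mathcal E$.

Every row and column has total variance at most $A^2\sqrt{k/m}$. By (6), there is a deterministic $\delta=o(1)$ such that the spectral norm is at most $\delta$ with probability at least $1/2$. Let $W$ have this law conditioned on that event.

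The sum of the squared standardized entries has mean and variance $d$. Conditioning therefore changes its mean by $O(\sqrt d)$. Hence
$$h(W\mid\mathcal E)=d\log\frac{\pi eA^2}m-\mathbb E\sum_{(i,t)\in\mathcal E}\log\beta_i+o(d),\qquad m\,\mathbb E\|W\|_F^2\le(A^2+o(1))d.\tag{15}$$
Since $X_0$ determines $\mathcal E$ almost surely,
$$I(X;Y)\le\mathrm{Ent}(\mathcal E)+h(X_0\mid\mathcal E)-h(W\mid\mathcal E)+I(X;Y\mid X_0).\tag{16}$$

**2) The remaining information.** Condition on $X_0$ and put $\Sigma=I+X_0^*X_0$. Given $X$, the rows $z_1,\dots,z_m$ of $Y\Sigma^{-1/2}$ are independent centered Gaussians with covariance $I+\Theta$, where
$$\Theta=-\mathcal LW+\Sigma^{-1/2}W^*W\Sigma^{-1/2},\qquad 
\mathcal LW=\Sigma^{-1/2}(X_0^*W+W^*X_0)\Sigma^{-1/2}.$$
Thus $\|\Theta\|\le3\delta$, $\|\Theta\|_F\le3\|W\|_F$ and $\|\Theta+\mathcal LW\|_F\le\delta\|W\|_F$.

Regard Hermitian matrices as a real Euclidean space. Let $\mathcal C$ be the conditional second-moment operator of $\Theta$.

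The matrix $j^{-1}\sum_{l\le j}z_l^*z_l-I$ is an unbiased estimate of $\Theta$, with covariance operator at most $(1+3\delta)^2I/j$. Apply $j\mathcal C(I+j\mathcal C)^{-1}$ to it, and project the result onto the convex set $\{\|\cdot\|\le3\delta\}$. This set contains $\Theta$, so the resulting estimate $\hat\Theta_j$ satisfies
$$\mathbb E\big[\|\hat\Theta_j-\Theta\|_F^2\mid X_0\big]\le(1+3\delta)^2\operatorname{tr}\mathcal C(I+j\mathcal C)^{-1}.$$
This also holds for $\hat\Theta_0=0$.

The relative entropy between the Gaussians with covariances $I+\Theta$ and $I+\hat\Theta_j$ is at most $(\frac12+O(\delta))\|\Theta-\hat\Theta_j\|_F^2$. Use the latter Gaussian to predict $z_{j+1}$. The chain rule, together with
$$\sum_{j=0}^{m-1}\frac c{1+jc}\le c+\log(1+mc)\qquad(c\ge0),$$
gives
$$I(X;Y\mid X_0)\le\big(\tfrac12+O(\delta)\big)\,\mathbb E\big[\log\det(I+m\mathcal C)+\operatorname{tr}\mathcal C\big].\tag{17}$$
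By (15), $\mathbb E\operatorname{tr}\mathcal C=o(d)$.

Let $\mathcal C_W$ be the conditional second-moment operator of $W$ on its $2d$ real coordinates. Then
$$\mathcal C\preceq(1+\delta)\mathcal L\mathcal C_W\mathcal L^*+(1+1/\delta)\mathcal C',$$
where $\mathcal C'$ is the corresponding operator for $\Theta+\mathcal LW$. The second summand adds at most $2\delta m\,\mathbb E\|W\|_F^2=o(d)$ to the expected log-determinant.

Put $\mathcal F=\mathcal L^*\mathcal L/2$. The inequality $\det(I+MM')\le\det(I+M)\det(I+M')$ for positive semidefinite matrices gives
$$\det(I+m\mathcal L\mathcal C_W\mathcal L^*)\le\det(\mathcal F+I/A)\,\det(2m\mathcal C_W+AI).$$

For a single entry $w$ at position $(i,t)$, the image under $\mathcal L$ is $w\,ab^*+\bar w\,ba^*$, with $\|a\|^2=1-g_i$ and $\|b\|^2=\sigma_t$. Here the resolvents are those of $X_0$. Taking $w=1$ and $w=\sqrt{-1}$ shows that the two diagonal entries of $\mathcal F$ at $(i,t)$ have average $(1-g_i)\sigma_t$.

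Hadamard's and Jensen's inequalities now turn (17) into
$$I(X;Y\mid X_0)\le\mathbb E\sum_{(i,t)\in\mathcal E}\log\big((1-g_i)\sigma_t+1/A\big)+d\log(A^2+A)+o(d).\tag{18}$$
The factors $1+O(\delta)$ have been absorbed, since the main terms are of order $d$ at fixed $A$.

**3) Counting supports.** Round $1-g_i$ and $\sigma_t$ up to multiples $\ell_i'$ and $\sigma_t'$ of $1/A$. Put
$$\omega_{it}=\beta_i(\ell_i'\sigma_t'+1/A).$$
The array $\omega$ takes at most $e^{O(n\log n)}=e^{o(d)}$ values. For each value,
$$\sum_{|\mathcal E|=d}\ \prod_{(i,t)\in\mathcal E}\omega_{it}\le\frac1{d!}\Big(\sum_{i,t}\omega_{it}\Big)^d.$$
Gibbs' inequality, applied conditionally on $\omega$, gives
$$\mathrm{Ent}(\mathcal E)+\mathbb E\sum_{(i,t)\in\mathcal E}\log\omega_{it}\le d\log\Big(\frac ed\,\mathbb E\sum_{i,t}\omega_{it}\Big)+o(d).\tag{19}$$

Finally, $\sum_i(\beta_i-1)\le T\sqrt{k/m}=o(n)$, and
$$\sum_{i,t}(1-g_i)\sigma_t=T^2u(X_0)\big(1-u(X_0)\big).$$
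By concavity, $\mathbb E\sum\omega_{it}\le T^2(\bar u(1-\bar u)+O(1/A))$. Substituting (15), (18) and (19) into (16) proves (14). ∎

*Upper bound in Theorem 2.* Since $\|W\|=o(1)$, we have $\mathbb E\|X_0\|_F^2\le(P+o(1))T$. Hence
$$h(X_0\mid\mathcal E)\le d\log(\pi eP/k)+o(d).$$
Also, $\|\Theta\|\le3\delta$ implies $u(X_0)-u(X)=o(1)$. For Gaussian GSM, Lemma 1 therefore gives $\bar u\to u_\rho$. Insert these facts into (14) and let $A\to\infty$. ∎

### D. Resolvent Equations for All but Very Few Sparse Matrices

When $u_\tau<1/2$, a structured input can make $\bar u$ larger than $u_\tau$. Orthogonal pilots superimposed on the data are one example. The next lemma will show that this cannot pay for the information it sacrifices.

Split any matrix as $F+L$, where $F$ keeps the entries with squared modulus at most $A/k$ and $L$ keeps the rest. Let $\mathbb Q$ be the law of an $n\times T$ matrix with independent entries, each zero with probability $1-\kappa$ and $\mathcal{CN}(0,1/k)$ otherwise.

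Call a vector *tame* if it has squared norm at most $A$ and at most $Ak$ nonzero entries. Call a matrix tame if all its rows and columns are tame.

**Lemma 3.** There is a set $\mathcal G$ with $-d^{-1}\log\mathbb Q(\mathcal G^c)\to\infty$ that has the following property. Let $X'=F+L$ be a tame matrix obtained from a member of $\mathcal G$ by setting some rows and columns to zero. With the resolvents of $X'$, put $\pi_{it}=g_i\sigma_t|F_{it}|^2$. Then there are numbers
$$0\le a_t\le\sigma_t\sum_i|L_{it}|^2,\qquad 0\le b_i\le g_i\sum_t|L_{it}|^2$$
such that
$$\sum_t\Big|1-\sigma_t-a_t-\sum_i\pi_{it}\Big|+\sum_i\Big|1-g_i-b_i-\sum_t\pi_{it}\Big|\le\frac TA.\tag{20}$$

*Proof.* We bound the first sum by $T/(2A)$. The second is treated by transposition, since $n$ and $T$ are comparable. Fix a large integer $N$ and a small $\gamma>0$. Constants $c,c'>0$ may depend on $A,N,\gamma$.

**1) One column.** Under $\mathbb Q$, condition on the matrix of large entries. The small part $f$ of a column then has independent entries. Each has modulus at most $\sqrt{A/k}$ and is nonzero with probability at most $\kappa$.

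For fixed $\gamma'>0$ and any vector $v$ with $\|v\|^2\le A$, we claim that
$$\mathbb P\big(|v^*f|>\gamma',\ f\text{ tame}\big)\le(c'\kappa)^{ck}.\tag{21}$$
Let $J=\{i:|v_i|>\gamma'/(2A^{3/2}\sqrt k)\}$, so that $|J|\le4A^4k/\gamma'^2$. For tame $f$, the coordinates outside $J$ contribute at most $\gamma'/2$. By Cauchy–Schwarz, the event therefore requires at least $\gamma'^2k/(4A^2)$ nonzero entries in $J$. A binomial tail bound proves (21).

Now let $0\preceq K\preceq I$ be fixed. For a uniformly random set $B$ of coordinates,
$$\sum_{i\ne j}\bar f_iK_{ij}f_j=4\,\mathbb E_B\big[f_B^*Kf_{B^c}\big],$$
where $f_B$ is $f$ with the entries outside $B$ set to zero.

Suppose that $f$ is tame and the left side exceeds $\gamma/2$ in modulus. Since $|f_B^*Kf_{B^c}|\le A$, this form exceeds $\gamma/16$ in modulus for at least a fraction $\gamma/(16A)$ of the sets $B$. For each fixed $B$, (21) applies to $f_B$ conditionally on $f_{B^c}$.

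Write the whole column as $x=f+l$. The cross term $l^*Kf$ is also covered by (21). Call $x$ *bad for $K$* if it is tame and
$$\Big|x^*Kx-l^*Kl-\sum_iK_{ii}|f_i|^2\Big|>\gamma.\tag{22}$$
We have shown that this has probability at most $c'(c'\kappa)^{ck}$.

**2) All submatrices.** Fix a set of rows to be zeroed and a set $J$ of columns. Let $K=(I+X_JX_J^*)^{-1}$ be formed after zeroing those rows.

Given the large entries and the columns in $J$, the other columns are independent. The probability that more than $\gamma T/N$ of them are bad for $K$ is at most
$$2^T\big(c'(c'\kappa)^{ck}\big)^{\gamma T/N}.$$
There are $2^{n+T}$ choices of the two sets. Let $\mathcal G$ exclude all these events and their transposed versions. Since $k\to\infty$ and $\kappa\to0$, it has the required probability.

**3) Restoring the omitted columns.** Fix $X'$ as in the statement. Assign its columns independently and uniformly to $N$ classes. Let $K^{(j)}$ be its resolvent with class $j$ set to zero. For a column $t$ in class $j(t)$, put $q_t'=x_t^*K^{(j(t))}x_t$.

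For every assignment, at most $\gamma T$ columns are bad for their own $K^{(j(t))}$. The expression in (22) never exceeds $A$ for a tame column. Hence
$$\sum_t\Big|q_t'-l_t^*K^{(j(t))}l_t-\sum_iK^{(j(t))}_{ii}|F_{it}|^2\Big|\le(1+A)\gamma T,\tag{23}$$
where $l_t$ is column $t$ of $L$.

Let $J$ contain each column independently with probability $1-1/N$. Given $t\in J$, the set $J\setminus\{t\}$ has the law of the columns outside the class of $t$. By (4),
$$\Big(1-\frac1N\Big)\sum_t\mathbb E\frac{q_t'}{1+q_t'}=\mathbb E\operatorname{tr}\big[I-(I+X_J'X_J'^*)^{-1}\big]\le\sum_t\frac{q_t}{1+q_t}.$$
Since $q_t\le q_t'\le A$, it follows that
$$\mathbb E\sum_t(q_t'-q_t)\le(1+A)^2T/N.\tag{24}$$

Next, the differences $K^{(j)}_{ii}-g_i$ lie in $[0,1]$, and their sum over all $i,j$ is at most $T$. The number of nonzero entries of a row in a given class has mean at most $Ak/N$ and variance at most $Ak$. Therefore
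$$\mathbb E\sum_{i,t}|F_{it}|^2\big(K^{(j(t))}_{ii}-g_i\big)\le\frac Ak\Big(\frac{AkT}N+Nn\sqrt{Ak}\Big)=\frac{A^2T}N+o(T).\tag{25}$$

Choose an assignment for which the sum of the nonnegative quantities in (24) and (25) is at most its mean. Put $a_t=\sigma_t\,l_t^*K^{(j(t))}l_t$. Since $1-\sigma_t=\sigma_tq_t$ and $\sigma_t\le1$, (23)–(25) give the desired bound when $N$ is large and $\gamma$ is small. ∎

### E. Proofs of Theorem 1 and Corollary 2

The lower bound in Theorem 1 is Theorem 2 with $\rho=\max\{\tau,2(1-1/P)\}$. For the upper bound, it suffices to consider sequences of inputs with
$$I(X;Y)\ge d\log(mn/k^2)-O(d).\tag{26}$$
Take $X_0=F+L$ from Lemma 2, and put
$$P_F=\mathbb E\|F\|_F^2/T,\qquad P_L=\mathbb E\|L\|_F^2/T.$$
Then $P_F+P_L\le P+o(1)$.

**1) High-rate inputs lie in $\mathcal G$.** By (7) and (26), $\mathrm{Ent}(\mathcal E)\ge d\Lambda-O(d)$. By (14) and (26), $h(X_0\mid\mathcal E)\ge-d\log k-O(d)$.

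On matrices with $d$ nonzero entries, $\mathbb Q$ has density
$$\kappa^d(1-\kappa)^{nT-d}(k/\pi)^de^{-k\|X_0\|_F^2}.$$
Thus $\mathrm{KL}(\mathrm{law}(X_0)\,\|\,\mathbb Q)=O(d)$. Data processing and Lemma 3 give
$$\mathbb P(X_0\notin\mathcal G)\le\frac{O(d)}{-\log\mathbb Q(\mathcal G^c)}\to0.$$

**2) Large entries give a limited spectral gain.** Put
$$g_0=1-\tau u_\tau,\qquad \sigma_0=1-u_\tau,\qquad z=g_0+\sigma_0.$$
By (1), $u_\tau=Pg_0\sigma_0$.

Suppose that $X_0\in\mathcal G$. Set its non-tame rows and columns to zero, obtaining $X'=F'+L'$. At most $(2\|X_0\|_F^2+T)/A$ rows and columns are affected. Apply Lemma 3 to $X'$.

The arithmetic–geometric mean inequality gives
$$\frac{g_0\sigma_0}{g_i\sigma_t}\ge3-\frac{g_i}{g_0}-\frac{\sigma_t}{\sigma_0}.$$
Write $3=\lambda_1+\lambda_2$, with $\lambda_1=3\sigma_0/z$ and $\lambda_2=3g_0/z$. Multiply by $\pi_{it}$, sum, and use (20):
$$g_0\sigma_0\|F'\|_F^2\ge\sum_i(1-g_i-b_i)\Big(\lambda_1-\frac{g_i}{g_0}\Big)+\sum_t(1-\sigma_t-a_t)\Big(\lambda_2-\frac{\sigma_t}{\sigma_0}\Big)-O(T/A).$$

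Since $x(\lambda-x/x_0)\le\lambda^2x_0/4$, the terms involving $a_t$ and $b_i$ subtract at most
$$\frac{\lambda_1^2g_0+\lambda_2^2\sigma_0}4\,\|L'\|_F^2=\frac{9g_0\sigma_0}{4z}\,\|L'\|_F^2.$$
The remaining summands are convex in $g_i$ and $\sigma_t$. By Jensen's inequality, their total is at least $T\varphi(u(X'))-o(T)$, where
$$\varphi(u)=u\Big(3-\frac{1-\tau u}{g_0}-\frac{1-u}{\sigma_0}\Big).$$
This quadratic is convex and satisfies
$$\varphi(u_\tau)=u_\tau,\qquad \chi:=\varphi'(u_\tau)=\frac1{g_0}+\frac1{\sigma_0}-1\ge\frac4z-1\ge1 .$$

Bound $\varphi$ below by its tangent at $u_\tau$, restore the zeroed rows and columns, and take expectations. The event $X_0\notin\mathcal G$ contributes $o(1)$. We obtain
$$u_\tau+\chi(\bar u-u_\tau)\le g_0\sigma_0\Big(P_F+\frac9{4z}P_L\Big)+O(1/A)+o(1).$$
Since $9/(4z)-1\le\chi$, this gives
$$\bar u\le u_\tau(1+P_L/P)+O(1/A)+o(1).$$

Put $\nu_n=\min\{1,P_F/P\}$. We conclude that
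$$\bar u(1-\bar u)\le(2-\nu_n)\psi+O(1/A)+o(1).\tag{27}$$
Indeed, if $u_\tau\ge1/2$ or $\bar u\le u_\tau$, the left side is at most $\psi$. Otherwise, use the bound on $\bar u$ together with $1-\bar u\le1-u_\tau$.

**3) Power in large entries adds almost no entropy.** Let $P'=P_F+1/A$. Bound the entropy of each entry of $X_0$ in $\mathcal E$ by its cross-entropy with the density
$$(1-1/A)\,\mathcal{CN}(0,P'/k)+(1/A)\,\mathcal{CN}(0,A/k).$$
At a small entry $x$, the negative log-density is at most
$$\log(\pi P'/k)+k|x|^2/P'+O(1/A).$$
At a large entry, it is at most
$$\log(\pi P'/k)+3\log A+k|x|^2/A.$$
The expected number of large entries is $O(d/A)$. Therefore
$$h(X_0\mid\mathcal E)/d\le\log(\pi eP'/k)+O(\log A/A).\tag{28}$$

**4) Conclusion.** Combining (14), (27) and (28) gives
$$\frac Rk\le\log\frac{e\,mPT}{k^2}+\log\big(\nu_n(2-\nu_n)\psi+O(1/A)\big)+O\Big(\frac{\log A}A\Big)+o(1).\tag{29}$$
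Since $\nu_n(2-\nu_n)\le1$, letting $n\to\infty$ and then $A\to\infty$ proves Theorem 1. ∎

*Proof of Corollary 2.* Given $H$, the pilot slots convey no information. Applying (7) to the data columns gives
$$I(X;Y)\le k(T-T_t)\log(mn/k^2)+O(d).$$
This proves the second assertion.

For the first assertion, it suffices to consider subsequences on which $(R-C)/k$ is bounded below. On such a subsequence (26) holds, and the last display forces $T_t=o(T)$. The pilot columns then contribute at most $AT_t=o(T)$ to $\|F\|_F^2$, so $\nu_n\le\nu+o(1)$. The function $x(2-x)$ is increasing on $[0,1]$. Hence (29) gives the assertion as $A\to\infty$. ∎
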